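# Between Entropy and Variance: A Sharp Axiomatic Result for Uncertainty Quantification in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bülte et al. proposed six axioms for measures of total, aleatoric and epistemic uncertainty in regression and showed that neither entropy nor variance satisfies them all. The energy score has since been shown to satisfy the six axioms. However, it loses a basic property of entropy and variance: the uncertainties of independent outputs no longer add up. We show that no kernel score can avoid this loss. We then construct measures from optimal transport that satisfy all six axioms and are also rotation invariant, subadditive, additive over independent outputs, and continuous. Measures with these properties that scale like the $\alpha$-th power of the target exist if and only if $0<\alpha<2$. Entropy and variance lie at the two excluded endpoints, so the negativity of the first and the insensitivity of the second are unavoidable. The failure of entropy to respect the convex order is avoidable, and we give an affine equivariant replacement that agrees with entropy on all Gaussians.

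## 1 Introduction

Probabilistic regression models are often asked to report both how uncertain a prediction is and why. *Aleatoric* uncertainty refers to noise in the outcome, and *epistemic* uncertainty to ignorance about the distribution of the outcome (Hüllermeier and Waegeman, 2021). Neither can be observed directly, so proposed measures are commonly judged by the axioms they satisfy (Wimmer et al., 2023).

For regression, Bülte et al. (2025a) formulated six axioms, A0–A5, and assessed the two standard decompositions. The variance-based one can report zero epistemic uncertainty when the candidate models disagree, which violates A1. The entropy-based one takes negative values, which violates A0. It can also decrease under a mean-preserving spread, which violates A3. They asked whether any measure satisfies all six axioms. Their subsequent work on kernel scores provides one, based on the energy score (Bülte et al., 2025b).

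This answer has a cost when there are several outputs. Entropy and variance are additive over independent outputs. In particular, appending an independent output with a known distribution leaves their epistemic uncertainty unchanged. Under the energy score, the same operation can make epistemic uncertainty arbitrarily small (Section 4). We ask whether the defects of entropy and variance can be removed while keeping the properties they share.

**Contributions.** We add three axioms that both entropy and variance satisfy: rotation invariance (A6), subadditivity with equality under independence (A7), and continuity (A8). Our main result, Theorem 5.1, determines exactly the scaling degrees $\alpha$ at which A0–A8 can hold together. For each $0<\alpha<2$ we construct such measures in every dimension, with strict monotonicity and without log-concavity or finite variance. For all other degrees we prove that none exist. We also show that no kernel score satisfies both A1 and A7, construct affine equivariant variants, and prove that our degree-one measure is the smallest in a natural class.

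## 2 Representation and quantification of uncertainty

We fix the covariates and suppress them. The target space is $\mathbb R^d$ with Euclidean norm $|\cdot|$, and $Z$ denotes a standard Gaussian vector of the appropriate dimension. For a functional $H$ of probability laws, $H(X)$ is its value at the law of $X$. The convex order $X\le_{\rm cx}Y$ means that $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$.

### 2.1 Uncertainty Representation

Let $\mathcal G_d$ be the class of finite mixtures of nondegenerate Gaussians on $\mathbb R^d$. A *domain* is a sequence of convex classes $\mathcal D_d\supseteq\mathcal G_d$, $d\geq1$, of absolutely continuous laws that is closed under invertible affine maps, marginals and products. A second-order distribution $Q$ is a probability measure on $\mathcal D_d$, Borel for the weak topology. Its predictive mixture is $\overline P=\int P\,Q(dP)$.

The parametric setting of Bülte et al. (2025a) is included by pushing a distribution on parameters forward under $\theta\mapsto P_\theta$. As in their treatment of entropy, A1 then requires the parametrization to be identifiable.

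### 2.2 Uncertainty Quantification

A *generator* is a real-valued measurable functional $H$ on a domain. It defines total, aleatoric and epistemic uncertainty by

$$
\mathrm{TU}(Q)=H(\overline P),\qquad \mathrm{AU}(Q)=\mathbb E_{P\sim Q}H(P),\qquad \mathrm{EU}(Q)=\mathrm{TU}(Q)-\mathrm{AU}(Q). \tag{1}
$$

We call $Q$ *admissible* if $\overline P$ lies in the domain and $H$ is $Q$-integrable. Differential entropy $h$, the trace of the covariance, and the energy generator $\frac12\mathbb E|X-X'|$, with $X'$ an independent copy of $X$, give the three decompositions discussed above. All our results concern measures of the form (1).

*Transport-based measures.* For $t\ge0$, define

$$
W_t(P)=\sup\Big\{\mathbb E\big[\langle X,U\rangle-\tfrac t2|U|^2\big]:\ X\sim P,\ U\le_{\rm cx}Z\Big\},\qquad W=W_0. \tag{2}
$$

The supremum is over joint laws of $(X,U)$. The functional $W$ is the largest value of $\mathbb E\langle X,Z\rangle$ over all couplings of $X$ and $Z$. It is known in risk theory as a maximal correlation functional (Rüschendorf, 2006; Ekeland et al., 2012).

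**Definition 2.1.** Let $A$ range over invertible $d\times d$ matrices, with singular values $s_i(A)$. Set

$$
H_\alpha(X)=\begin{cases}
\min_A\big\{W(AX)-\log|\det A|\big\}+\frac d2\log\frac{2\pi}{e}, & \alpha=0,\\[3pt]
\min_A\big\{\alpha W(AX)+(1-\alpha)\sum_{i}s_i(A)^{-\alpha/(1-\alpha)}\big\}, & 0<\alpha<1,\\[3pt]
W(X), & \alpha=1,\\[3pt]
\alpha(\alpha-1)(2-\alpha)\int_0^\infty W_t(X)\,t^{\alpha-2}\,dt, & 1<\alpha<2.
\end{cases}
$$

To describe the domain, put

$$
\ell(x)=\sqrt{\log(e+|x|)},\qquad \omega_\beta(x)=|x|^\beta\ell(x)^{2-\beta}\quad(1\le\beta<2).
$$

The domain $\mathcal D^\alpha$ of $H_\alpha$ consists of the absolutely continuous laws with $\int\omega_\beta\,dP<\infty$, where $\beta=\max(1,\alpha)$. A finite moment of any order larger than $\beta$ is sufficient.

## 3 Formal Properties

Write $Q_l\le^2_{\rm cx}Q_u$ if $\int\Psi\,dQ_l\le\int\Psi\,dQ_u$ for every bounded, weakly continuous, convex functional $\Psi$ of laws on $\mathbb R^d$. Restricting the test functionals in this way can only strengthen A2. We first recall the axioms of Bülte et al. (2025a), imposed for all admissible $Q$.

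> **A0.** TU, AU and EU are nonnegative.
>
> **A1.** $\mathrm{EU}(Q)=0$ exactly when $Q$ is a Dirac measure.
>
> **A2.** If $Q_l\le^2_{\rm cx}Q_u$, then $0\le\mathrm{EU}(Q_l)\le\mathrm{EU}(Q_u)$.
>
> **A3.** If $P_l\le_{\rm cx}P_u$, then $\mathrm{AU}(\delta_{P_l})\le\mathrm{AU}(\delta_{P_u})$.
>
> **A4.** Translating the target changes none of the three measures.
>
> **A5.** Multiplying the target by $a>0$ turns each measure $M$ into $g(a)M+c(a)$, where $g\ge0$ and $c$ are nondecreasing and do not depend on $Q$.

We add three further axioms.

> **A6.** $H(OX)=H(X)$ for every orthogonal matrix $O$.
>
> **A7.** $H(X_1,X_2)\le H(X_1)+H(X_2)$ for random vectors $X_1,X_2$, with equality if they are independent.
>
> **A8.** Let $Q_n$ be finitely supported on univariate Gaussians whose parameters $(\mu,\sigma^2)$ lie in a fixed compact subset of $\mathbb R\times(0,\infty)$. If $Q_n\to\delta_P$ weakly, then $\mathrm{TU}(Q_n)\to\mathrm{TU}(\delta_P)$.

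*Axiom A6.* Uncertainty should not depend on the orthonormal basis used to record the target. For example, an image and its orthonormal wavelet coefficients should receive the same values.

*Axiom A7.* Predicting two outputs jointly should be no more uncertain than predicting them separately. If $Q$ is the law of $P_1\otimes P_2$ with independent $P_i\sim Q_i$, then A7 makes each of TU, AU and EU additive.

*Axiom A8.* As an ensemble contracts to one Gaussian, its total uncertainty should approach that of this Gaussian.

Entropy and variance satisfy A6 and A7 by standard properties, and A8 by dominated convergence. Counterparts of these axioms are used for credal sets (Abellán and Klir, 2005; Sale et al., 2023).

**Definition 3.1 (Degree).** Suppose that $H$ satisfies A5 and is not constant on $\mathcal G_1$. The function $g$ for AU in dimension one is then $g(a)=a^\alpha$ for a unique $\alpha\ge0$ (Appendix A.4). We call $\alpha$ the *degree* of $H$.

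Entropy has degree $0$, the energy generator has degree $1$, and variance has degree $2$. A generator that is constant on $\mathcal G_1$ violates A1.

## 4 Comparison on Predictive Models

The normalization in Definition 2.1 gives

$$
H_\alpha(\mathcal N(m,\Sigma))=\operatorname{tr}\Sigma^{\alpha/2}\quad(0<\alpha<2),\qquad H_0(\mathcal N(m,\Sigma))=\tfrac12\log\det(2\pi e\Sigma). \tag{3}
$$

In dimension one, the increasing coupling is optimal. With $F$ and $\Phi$ the distribution functions of $P$ and $Z$,

$$
W(P)=\int_0^1F^{-1}(u)\,\Phi^{-1}(u)\,du,\qquad H_\alpha(P)=W(P)^\alpha\quad(0<\alpha\le1). \tag{4}
$$

The computations are in Appendix A.2.

*Deep Ensembles.* For equally weighted members $\mathcal N(\mu_j,\sigma_j^2)$, $j=1,\dots,n$, the generator $H_1$ gives $\mathrm{AU}=\frac1n\sum_j\sigma_j$ and $\mathrm{TU}=W(\overline P)$. Choose a member $J$ uniformly and independently of $Z$. The coupling $X=\mu_J+\sigma_JZ$ has $\mathbb E[XZ]=\mathrm{AU}$, so EU is the amount by which this coupling falls short of the optimum. An optimal coupling makes $X$ a function of $Z$. Hence EU is positive as soon as two members differ, even if only in variance.

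*Deep Evidential Regression.* In the model of Amini et al. (2020), $\sigma^2$ is inverse gamma with shape $\nu$ and scale $\eta$, and $\mu\mid\sigma^2\sim\mathcal N(\gamma,\sigma^2/\upsilon)$. The predictive mixture is a Student distribution. For $0<\alpha<2$ and $2\nu>\max(1,\alpha)$,

$$
\mathrm{AU}=\eta^{\alpha/2}\,\frac{\Gamma(\nu-\alpha/2)}{\Gamma(\nu)},\qquad 
\mathrm{TU}=\Big(\frac{\eta(1+\upsilon)}{\nu\upsilon}\Big)^{\alpha/2}H_\alpha(t_{2\nu}).
$$

Both are finite at $\nu=1$, where the variance-based measures are infinite.

*An Additional Noisy Output.* Let $Q=\frac12\delta_{P_0}+\frac12\delta_{P_1}$ for distinct univariate Gaussians. Append to both members an independent output with law $\mathcal N(0,s^2)$. Under A7, EU does not change. For the energy generator, with $\Delta=P_1-P_0$,

$$
\mathrm{EU}=-\frac18\iint k_s(x-x')\,\Delta(dx)\Delta(dx'),\qquad k_s(r)=\mathbb E\Big[\sqrt{r^2+2s^2Z^2}-\sqrt{2s^2Z^2}\Big].
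$$

We have $0\le k_s(r)\le|r|$ and $k_s(r)\to0$ as $s\to\infty$. The energy-based EU therefore tends to zero, although the disagreement between the members stays the same.

## 5 Assessment of the Measures

The table summarizes the comparison. The entries for A0–A5 in its first three rows come from Bülte et al. (2025a,b). Proofs of the results below are in Appendix A.

| Generator | Degree | A0 | A1 | A2 | A3 | A4–A6 | A7 | A8 |
|---|---|---|---|---|---|---|---|---|
| Entropy | 0 | **no** | yes | yes | **no** | yes | yes | yes |
| Variance | 2 | yes | **no** | yes | yes | yes | yes | yes |
| Energy | 1 | yes | yes | yes | yes | yes | **no** | yes |
| $H_0$ | 0 | **no** | yes | yes | yes | yes | yes | yes |
| $H_\alpha$, $0<\alpha<2$ | $\alpha$ | yes | yes | yes | yes | yes | yes | yes |

**Theorem 5.1.** *A generator of degree $\alpha$ satisfying A0–A8 exists if and only if $0<\alpha<2$. More precisely:*

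*(a) For $0<\alpha<2$, the generator $H_\alpha$ is finite on $\mathcal D^\alpha$, and every $Q$ with $\overline P\in\mathcal D^\alpha$ is admissible. It satisfies A0–A8, with $g(a)=a^\alpha$ and $c=0$ for each of TU, AU and EU. The comparison in A2 is strict unless $Q_l=Q_u$. The comparison in A3 is strict unless $P_l=P_u$. The inequality in A7 is strict unless $X_1$ and $X_2$ are independent.*

*(b) Suppose that a generator of degree $\alpha=0$ or $\alpha\ge2$ satisfies A0 and A5–A8 on finite Gaussian mixtures. Then $\mathrm{EU}(Q)=0$ for every finite ensemble $Q$ of centered univariate Gaussians. In particular, A1 fails.*

Part (a) rests on the fact that optimal couplings with a Gaussian are deterministic, which is the source of all three strict inequalities. Since AU and EU have the same degree, their ratio does not depend on the unit of the target.

Part (b) extends two findings of Bülte et al. (2025a) from particular measures to all generators satisfying A5–A8. Their counterexample for variance, two centered Gaussians with different variances, defeats every such generator of degree two that satisfies A0. Likewise, every such generator of degree zero that satisfies A1 must violate A0, as entropy does.

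The next result shows that part (a) cannot be obtained by choosing a better kernel. Call $H$ *quadratic* if $H(P)=q(P,P)+l(P)$ on $\mathcal G_2$, where $q$ is bilinear and $l$ is linear on the span of $\mathcal G_2$. The generator of every kernel score that is finite on Gaussian mixtures is quadratic.

**Proposition 5.2.** *No quadratic generator satisfies both A1 and the equality under independence in A7.*

The obstruction already occurs for an ensemble of two mixture density networks with two components each. It also applies to the pairwise kernel measures of Bülte et al. (2025b), which have the same AU as (1) and twice the EU.

When outputs have different physical units, one would like A5 to hold for separate rescalings of the coordinates. Entropy has this property for all invertible linear maps. Define

$$
H^{\rm aff}(X)=\frac1d\min_{|\det A|=1}W(AX).
$$

**Proposition 5.3.** *Let $B$ be invertible and $b\in\mathbb R^d$.*

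*(a) On $\mathcal D^0$, the generator $H_0$ satisfies A1–A8, with the strictness stated in Theorem 5.1(a), and $H_0(BX+b)=H_0(X)+\log|\det B|$. If $X$ has finite covariance $\Sigma$, then*
$$h(X)\le H_0(X)\le\tfrac12\log\det(2\pi e\Sigma).$$

*(b) On $\mathcal D^0$, the generator $H^{\rm aff}$ satisfies A0–A6 and A8, and $H^{\rm aff}(BX+b)=|\det B|^{1/d}H^{\rm aff}(X)$.*

*(c) No generator satisfies A0–A8 together with the version of A5 in which a single coordinate is rescaled.*

Thus, given the remaining axioms, any two of A0, A7 and affine equivariance can be achieved, but not all three. Part (a) also shows that the violation of A3 by entropy is not forced by its scaling or its additivity.

Finally, we examine the moment condition and the role of the Gaussian in (2).

**Proposition 5.4.** *Let $H$ satisfy A0–A8. Suppose that $\mathcal D_1$ contains all compactly supported absolutely continuous laws and is closed under conditioning on events of positive probability. Then every law in $\mathcal D_1$ has a finite mean.*

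For $0<\alpha\le1$, our moment condition is therefore optimal up to the factor $\sqrt{\log(e+|x|)}$.

**Proposition 5.5.** *Let $H$ be a real functional on all laws with finite second moment, in all dimensions. Assume A6, A7, and the following:*

- *$H(aX)=aH(X)$ for $a\ge0$, and $H(\mathcal N(0,1))=1$;*
- *$H(X+Y)\le H(X)+H(Y)$ for every joint law of $(X,Y)$;*
- *$H(X)\le C(\mathbb EX^2)^{1/2}$ in dimension one, for some constant $C$.*

*Then $H\ge W$. The functional $W$ itself satisfies these assumptions.*

The assumptions describe a measure that behaves like a standard deviation, and $W$ is the smallest such measure. For a Bernoulli variable with mean $\varepsilon\to0$, formula (4) gives $W\sim\varepsilon\sqrt{2\log(1/\varepsilon)}$. Hence no member of this class is bounded by a multiple of the first absolute moment.

## 6 Related work

Decompositions based on proper scoring rules were developed for classification (Hofman et al., 2024) and extended to regression by Fishkov et al. (2025) and Bülte et al. (2025b). The latter is the closest work to ours. It proves A1 and A2 for strictly proper kernel scores, and A3 for convex translation-invariant kernels. Waghmare and Ziegel (2025) characterize the translation-invariant homogeneous kernel scores. By Proposition 5.2, our measures lie outside the kernel class. Goring et al. (2026) use volumes of highest density regions. They verify a modified list of axioms, in which a levelling order on densities replaces the convex order, and they do not use an additive decomposition. The combination of subadditivity and additivity in A7 goes back to characterizations of discrete entropy (Aczél et al., 1974).

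Several ingredients of our construction are known. Maximal correlation functionals and their compatibility with the convex order come from risk theory (Rüschendorf, 2006; Ekeland et al., 2012). Strict concavity of $W$ corresponds to strict convexity of the transport cost to an absolutely continuous law (Santambrogio, 2015, Chapter 7). Under finite second moments, strict subadditivity of $W$ is equivalent to Lemma 2.1 of Mordant and Segers (2022) with Gaussian reference laws. For $t>0$, problem (2) is a form of Wasserstein projection in the convex order (Gozlan and Juillet, 2020; Alfonsi et al., 2020). Minimization over linear maps parallels the minimal mean width position of convex bodies (Giannopoulos and Milman, 2000).

The proof of Theorem 5.1(b) adapts the rotation and central limit argument for Gaussian extremality, in the form used by Wolf et al. (2006). The proof of Proposition 5.5 adapts the averaging over rotations behind Urysohn's inequality.

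The case $\alpha=1$ of Theorem 5.1(a) thus largely assembles known facts about transport for a new purpose. To our knowledge, the additive generators of the other degrees, the exact range of degrees, and Propositions 5.2–5.5 are new.

## 7 Discussion

The six axioms of Bülte et al. (2025a) are compatible with the rotation invariance and additivity of the classical measures. They are compatible precisely at the degrees strictly between those of entropy and variance. The simplest choice is $H_1=W$, which has the unit of the target and equals the standard deviation on univariate Gaussians.

**Limitations.** The impossibility results concern measures of the form (1) that are defined in all dimensions. Our degree-one measure requires a logarithmic factor more integrability than the energy score. In several dimensions, evaluating it requires solving a transport problem, which is harder than averaging a kernel. We have not studied performance on downstream tasks.

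**Future work.** We do not know whether A0–A8 can hold on all absolutely continuous laws with finite mean. Another open problem is to describe all generators of a given degree that satisfy these axioms.

## Appendix A. Proofs

We use the following published results.

- **Strassen's theorem** (Strassen, 1965). If $X\le_{\rm cx}Y$ are integrable, they admit a coupling with $\mathbb E[Y\mid X]=X$.
- **Cartier's theorem** (Phelps, 2001, Section 15). Let $\mu,\nu$ be probability measures on a compact metrizable convex subset of a locally convex space. Suppose that $\int f\,d\mu\le\int f\,d\nu$ for all continuous convex $f$. Then $\nu=\int K_x\,\mu(dx)$ for a Markov kernel such that $K_x$ has barycenter $x$.
- **Optimal couplings** (Villani, 2009, Theorems 4.1 and 5.10; McCann, 1995). For a continuous nonnegative cost with finite optimal value, optimal couplings exist, and each is cyclically monotone for that cost. A coupling of $(Z,X)$ that is cyclically monotone for the cost $-\langle z,x\rangle$ satisfies $X=T(Z)$ almost surely, where $T$ is the gradient of a convex function.
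- **Weyl's theorem** (Bhatia, 1997, Theorem II.3.6). For an invertible matrix with eigenvalues $\lambda_i$ and singular values $s_i$, the vector $(\log|\lambda_i|)$ is majorized by $(\log s_i)$. Hence $\sum\rho(|\lambda_i|)\le\sum\rho(s_i)$ whenever $\rho\circ\exp$ is convex.
- **Talagrand's inequality** (Talagrand, 1996). The infimum of $\mathbb E|X-Z|^2$ over couplings with $X\sim P$ is at most $2D_{\rm KL}(P\,\|\,\mathcal N(0,I))$.

Write $P_n\to_\beta P$ if $P_n\to P$ weakly and $\int\omega_\beta\,dP_n\to\int\omega_\beta\,dP<\infty$. Equivalently, the convergence is weak and $\omega_\beta$ is uniformly integrable. The function $\omega_\beta$ increases with $|x|$ and satisfies $\omega_\beta(2x)\le4\omega_\beta(x)$, so $\mathcal D^\alpha$ is a domain. Since $\omega_1\le C(1+\omega_\beta)$, convergence $\to_\beta$ implies $\to_1$.

We refer to three properties of a functional $H$.

- **(S1)** $H((1-\lambda)P_0+\lambda P_1)\ge(1-\lambda)H(P_0)+\lambda H(P_1)$ for $0<\lambda<1$, with equality exactly when $P_0=P_1$.
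- **(S2)** $H(P_l)\le H(P_u)$ for $P_l\le_{\rm cx}P_u$, with equality exactly when $P_l=P_u$.
- **(S3)** $H(X_1,X_2)\le H(X_1)+H(X_2)$, with equality exactly when $X_1,X_2$ are independent.

### A.1 The transport functionals

In this subsection, all laws have finite $\omega_1$-moment, but they need not have densities.

**Lemma A.1.** *Put $b_t(x)=4\min\{|x|^2/t,\ \omega_1(x)\}$ for $t>0$, $b_0=4\omega_1$, and $C_d=\mathbb E[|Z|e^{|Z|^2/8}]$. Then*

$$
0\le W_t(P)\le\int b_t\,dP+\frac{C_d}{\max(1,t)},\qquad W(P)-\frac{td}2\le W_t(P)\le W(P). \tag{5}
$$

*Each $W_t$ is continuous under $\to_1$.*

*Proof.* We first show that

$$
|x||u|-\tfrac t2|u|^2\le b_t(x)+\frac{|u|e^{|u|^2/8}}{\max(1,t)}. \tag{6}
$$

We may assume $x\ne0$. If $|x|\le t\ell(x)$, the left side is at most $|x|^2/(2t)\le b_t(x)$. Otherwise $t<|x|$ and $b_t(x)=4|x|\ell(x)$, which settles the case $|u|\le4\ell(x)$. In the remaining case, $|x|\le e^{\ell(x)^2}\le e^{|u|^2/16}$. Hence $\max(1,t)|x|\le e^{|u|^2/8}$, and (6) follows.

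The functions $|u|e^{|u|^2/8}$ and $|u|^2$ are convex. For $U\le_{\rm cx}Z$, their expectations are thus at most $C_d$ and $d$. Together with (6) and the choice $U=0$, this proves (5). Taking $t=0$ in (6) also shows that $\langle X,U\rangle$ is integrable in every coupling.

Let $P_n\to_1P$, and realize $X_n\sim P_n$ and $X\sim P$ with $X_n\to X$ almost surely. Uniform integrability gives $\mathbb E\omega_1(K(X_n-X))\to0$ for every $K>0$. A vector $U$ coupled with either $X_n$ or $X$ can be glued to the pair $(X_n,X)$. By (6) with $t=0$,

$$
|W_t(P_n)-W_t(P)|\le\sup_{U\le_{\rm cx}Z}\mathbb E\big[|X_n-X||U|\big]\le\frac{4\,\mathbb E\omega_1(K(X_n-X))+C_d}{K}.
$$

Let $n\to\infty$ and then $K\to\infty$. ∎

**Lemma A.2.** *Each $W_t$ is invariant under translations and orthogonal maps, and $W_t(aX)=aW_{t/a}(X)$ for $a>0$. It is concave, monotone in the convex order, and satisfies A7. The functional $W$ satisfies (S1)–(S3) and is positive except at point masses.*

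*Proof.* Every $U\le_{\rm cx}Z$ is centered, and the constraint on $U$ is orthogonally invariant. This gives both invariances. The scaling identity is immediate from (2).

The constraint on $U$ is preserved under mixtures, and the objective is linear in the joint law. Mixing couplings therefore proves concavity.

Let $X\le_{\rm cx}Y$, and let $U$ be coupled with $X$. By Strassen's theorem, we can construct $Y$ with $\mathbb E[Y\mid X]=X$, conditionally independent of $U$ given $X$. Then $\mathbb E\langle Y,U\rangle=\mathbb E\langle X,U\rangle$, which proves monotonicity.

If $(U_1,U_2)\le_{\rm cx}(Z_1,Z_2)$, then $U_i\le_{\rm cx}Z_i$. The objective splits over the two blocks, which gives subadditivity. Conversely, independent $U_i\le_{\rm cx}Z_i$ satisfy $(U_1,U_2)\le_{\rm cx}(Z_1,Z_2)$, as one sees by replacing one block at a time. Products of couplings thus give equality when $X_1,X_2$ are independent.

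Now let $t=0$. Apply the same conditionally independent construction to $U\le_{\rm cx}Z$. It shows that $W(X)=\sup\mathbb E\langle X,Z\rangle$ over couplings of $X$ and $Z$. This is a transport problem for the cost

$$
4\omega_1(x)+|z|e^{|z|^2/8}-\langle x,z\rangle,
$$

which is continuous, nonnegative by (6), and integrable. Terms depending on one variable do not affect cyclical monotonicity. So the supremum is attained, and *in every optimal coupling $X$ is a function of $Z$*. We apply this to each equality case.

*(S1).* Let $T_0,T_1$ be optimal maps for $P_0,P_1$. Under equality, the mixture of the two couplings is optimal and hence deterministic. Thus $T_0(Z)=T_1(Z)$ almost surely, and $P_0=P_1$.

*(S2).* Start from an optimal pair $(X,Z)$ and construct $Y$ as above. Under equality, $(Y,Z)$ is optimal, so $Y$ is a function of $Z$. But $Y$ and $Z$ are conditionally independent given $X$. The conditional law of $Y$ given $X$ is therefore a point mass, and $Y=\mathbb E[Y\mid X]=X$.

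*(S3).* Take an optimal coupling of $(X_1,X_2)$ with $(Z_1,Z_2)$. Under equality, both pairs $(X_i,Z_i)$ are optimal. Then $X_i=T_i(Z_i)$, and these vectors are independent.

Finally, $W$ vanishes at point masses. Applying (S2) to $\delta_{\mathbb EX}\le_{\rm cx}P$ gives positivity at all other laws. ∎

### A.2 The generators $H_\alpha$

**Lemma A.3.** *Let $0\le\alpha<2$ and $\beta=\max(1,\alpha)$. On $\mathcal D^\alpha$, the functional $H_\alpha$ is well defined, finite, continuous under $\to_\beta$, and invariant under translations and orthogonal maps. It satisfies (S1)–(S3). For $\alpha>0$, it is nonnegative and $H_\alpha(aX)=a^\alpha H_\alpha(X)$. For invertible $B$, we have $H_0(BX)=H_0(X)+\log|\det B|$.*

*Proof.* The case $\alpha=1$ follows from Lemmas A.1 and A.2.

**Case $1<\alpha<2$.** Splitting the integral at $t=|x|/\ell(x)$ gives

$$
\int_0^\infty b_t(x)\,t^{\alpha-2}\,dt=\frac{4\,\omega_\alpha(x)}{(\alpha-1)(2-\alpha)}. \tag{7}
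$$

Since $t^{\alpha-2}/\max(1,t)$ is integrable, (5) shows that $H_\alpha$ is finite and nonnegative.

Let $P_n\to_\alpha P$. Then $W_t(P_n)\to W_t(P)$ and $\int b_t\,dP_n\to\int b_t\,dP$ for each $t$. By (7), the integrals against $t^{\alpha-2}dt$ of the first upper bound in (5) converge to the corresponding integral for $P$. Generalized dominated convergence gives $H_\alpha(P_n)\to H_\alpha(P)$.

Homogeneity follows from $W_t(aX)=aW_{t/a}(X)$ by substitution. The invariances, the weak inequalities and additivity follow by integrating Lemma A.2. If one of the inequalities in (S1)–(S3) is strict for $W$, then by (5) it is strict for $W_t$ for all small $t$. It is therefore strict for $H_\alpha$.

**Case $0\le\alpha<1$.** Write the objective as

$$
\kappa W(AX)+R(A),\qquad R(A)=\sum_i\rho(s_i(A)).
$$

For $\alpha>0$, we have $\kappa=\alpha$ and $\rho(s)=(1-\alpha)s^{-\alpha/(1-\alpha)}$. For $\alpha=0$, we have $\kappa=1$ and $\rho(s)=-\log s+\frac12\log(2\pi/e)$. In both cases $\rho\circ\exp$ is convex.

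*Attainment.* By Lemma A.1, $W(AX)$ is jointly continuous in $A$ and the law of $X$, including at singular $A$. It is positively homogeneous in $A$. It is positive for $A\ne0$, because $X$ has a density and so $AX$ is not constant. Compactness of the unit sphere of the operator norm gives $W(AX)\ge c\|A\|$ for some $c>0$. The objective is thus at least

$$
\sum_i\big(\kappa c\,s_i(A)/d+\rho(s_i(A))\big).
$$

Each summand is bounded below and tends to infinity as $s_i\to0$ or $s_i\to\infty$. Hence the minimum is finite and attained. It is nonnegative for $\alpha>0$.

*Symmetries.* Translation invariance is inherited from $W$. Replacing $A$ by $AO^{-1}$ gives orthogonal invariance. For $\alpha>0$, replacing $A$ by $a^{\alpha-1}A$ in the objective for $aX$ gives $a^\alpha$ times the objective for $X$. For $\alpha=0$, replace $A$ by $AB^{-1}$ in the objective for $BX$.

*Continuity.* Let the laws of $X_n$ converge to that of $X$ under $\to_1$. Joint continuity and compactness give $\varepsilon_n\to0$ such that, for all $A$,

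$$
(1-\varepsilon_n)W(AX)\le W(AX_n)\le(1+\varepsilon_n)W(AX).
$$

For large $n$, it follows that $H_\alpha((1-\varepsilon_n)X)\le H_\alpha(X_n)\le H_\alpha((1+\varepsilon_n)X)$. The scaling law gives convergence.

*(S1) and (S2).* Choose a minimizer $A$ for the mixture, or for $P_u$, respectively. The map $x\mapsto Ax$ preserves mixtures, the convex order, and distinctness of laws. Apply (S1) or (S2) for $W$ to the image laws. Then use $A$ as a competitor for the laws on the smaller side of the inequality.

*Subadditivity.* Let $A_i$ be a minimizer for $X_i$. The block diagonal competitor gives

$$
H_\alpha(X_1,X_2)\le\kappa W(A_1X_1,A_2X_2)+R(A_1)+R(A_2)\le H_\alpha(X_1)+H_\alpha(X_2).
$$

By (S3) for $W$, the second inequality is strict unless $X_1,X_2$ are independent.

*Additivity.* Let $X=(X_1,X_2)$ have independent blocks, and let $A$ be any invertible matrix. Factor $A=OL$, with $O$ orthogonal and

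$$
L=\begin{pmatrix}L_1&0\\ L_{21}&L_2\end{pmatrix}.
$$

Then $W(AX)=W(LX)$ and $R(A)=R(L)$. Choose independent pairs $(X_i,Z_i)$ such that each $(L_iX_i,Z_i)$ is optimal. Since $\mathbb E\langle L_{21}X_1,Z_2\rangle=0$,

$$
W(LX)\ge W(L_1X_1)+W(L_2X_2). \tag{8}
$$

By polar decomposition, choose orthogonal $O_i$ such that $O_iL_i$ is symmetric positive definite. The block triangular matrix $\operatorname{diag}(O_1,O_2)L$ has the same singular values as $L$. Its eigenvalues are the singular values of $L_1$ and $L_2$. Weyl's theorem gives

$$
R(L)\ge R(L_1)+R(L_2). \tag{9}
$$

By (8) and (9), the objective at $A$ is at least $H_\alpha(X_1)+H_\alpha(X_2)$. This completes (S3). ∎

*Derivation of (3) and (4).* In dimension one and for $0\le\alpha<1$, the minimum is attained at $|A|=W(X)^{\alpha-1}$. This gives $H_\alpha=W^\alpha$ for $\alpha>0$, and $H_0=\log W+\frac12\log(2\pi e)$. Cauchy–Schwarz and the choice $U=sZ$ give

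$$
W_t(\mathcal N(0,1))=\max_{0\le s\le1}\big(s-ts^2/2\big).
$$

This equals $1-t/2$ for $t\le1$ and $1/(2t)$ for $t\ge1$. For $1<\alpha<2$, its integral against $t^{\alpha-2}dt$ is $[\alpha(\alpha-1)(2-\alpha)]^{-1}$. Thus $H_\alpha(\mathcal N(0,1))=1$ for all $0<\alpha<2$. The symmetries and additivity now give (3).

### A.3 Existence

**Lemma A.4.** *Let $H$ be finite on $\mathcal D^\alpha$, continuous under $\to_\beta$ with $\beta=\max(1,\alpha)$, and satisfy (S1). Then A1, A2 and A8 hold, and the comparison in A2 is strict for $Q_l\ne Q_u$. If $H\ge0$, then A0 holds and every $Q$ with $\overline P\in\mathcal D^\alpha$ is admissible.*

*Proof.* The functional $H$ is measurable, since it is a continuous function of the Borel map $P\mapsto(P,\int\omega_\beta\,dP)$.

Let $P_1,P_2,\dots$ be independent draws from an admissible $Q$. Apply the strong law to $\int f\,dP_i$, for $f=\omega_\beta$ and for $f$ in a countable convergence-determining class. This gives $\frac1n\sum_{i\le n}P_i\to_\beta\overline P$ almost surely. Passing to the limit in

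$$
\frac1n\sum_{i\le n}H(P_i)\le H\Big(\frac1n\sum_{i\le n}P_i\Big)
$$

yields $\mathrm{AU}(Q)\le\mathrm{TU}(Q)$. If $H\ge0$, the strong law for nonnegative variables gives this conclusion without assuming that $H$ is integrable. This proves the last sentence of the lemma.

Suppose that $Q$ is not a Dirac measure. Then $\int f\,dP$ is not $Q$-almost surely constant for some bounded continuous $f$. Condition $Q$ on the event $\{\int f\,dP>\int f\,d\overline P\}$, which has probability $\lambda\in(0,1)$, and on its complement. The two conditional distributions are admissible and have distinct mixtures $P'$ and $P''$. By the previous paragraph and (S1),

$$
\mathrm{AU}(Q)\le\lambda H(P')+(1-\lambda)H(P'')<H(\overline P).
$$

Since EU vanishes at Dirac measures, A1 follows.

Let $Q_l\le^2_{\rm cx}Q_u$. Apply Cartier's theorem in the space of probability measures on the one-point compactification of $\mathbb R^d$. We obtain $Q_u=\int K_P\,Q_l(dP)$, where $K_P$ has mixture $P$. By Fubini's theorem, $K_P$ is concentrated on the domain and admissible for $Q_l$-almost every $P$. The mixtures of $Q_l$ and $Q_u$ coincide, so

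$$
\mathrm{EU}(Q_u)-\mathrm{EU}(Q_l)=\int\mathrm{EU}(K_P)\,Q_l(dP)\ge0.
$$

By A1, equality forces $K_P=\delta_P$ almost everywhere, and hence $Q_u=Q_l$.

In the setting of A8, the mixtures converge under $\to_\beta$. Indeed, the integrals of $\omega_\beta$ and of bounded continuous functions depend continuously on the Gaussian parameters, which range over a compact set. Thus A8 holds. ∎

*Proof of Theorem 5.1(a).* Lemmas A.3 and A.4 give A0, A1, strict A2 and A8. Properties (S2) and (S3) are the strict forms of A3 and A7. Affine maps commute with mixing, so the symmetries in Lemma A.3 give A4–A6 with the stated $g$ and $c$. ∎

### A.4 Impossibility

*The degree.* Applying A5 to AU at Dirac measures in dimension one gives $H(aX)=g(a)H(X)+c(a)$. Since $H$ is not constant, $g(1)=1$ and $c(1)=0$. Comparing two successive scalings with their product gives $g(ab)=g(a)g(b)$. As $g$ is nondecreasing, $g(a)=a^\alpha$ for some $\alpha\ge0$.

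*Proof of Theorem 5.1(b).* We first show that A0 forces $c=0$, whatever the degree. For $a<1$, we have $c(a)\le c(1)=0$ and

$$
0\le H(a^nX)=a^{n\alpha}H(X)+c(a)\sum_{j=0}^{n-1}a^{j\alpha}.
$$

Letting $n\to\infty$ rules out $c(a)<0$, both for $\alpha=0$ and for $\alpha>0$. Hence $H(aX)=a^\alpha H(X)$ for $a<1$, and by inversion for all $a>0$. In particular,

$$
H(\mathcal N(0,v))=kv^{\alpha/2}\qquad\text{for some }k\ge0.
$$

Let $Q$ be the law of $\mathcal N(0,V)$, where $V>0$ takes finitely many values. Let $n$ be a power of two, and let $O$ be a normalized Hadamard matrix, that is, an orthogonal matrix with entries $\pm n^{-1/2}$. Put $X=(\sqrt{V_1}Z_1,\dots,\sqrt{V_n}Z_n)$, where the $V_i$ are independent copies of $V$, independent of $Z$. All laws involved are finite Gaussian mixtures.

Given $V_1,\dots,V_n$, every coordinate of $OX$ has law $\mathcal N(0,\overline V_n)$, where $\overline V_n=\frac1n\sum_iV_i$. Let $Q_n$ be the law of this random Gaussian. By A6 and A7,

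$$
n\,\mathrm{TU}(Q)=H(X)=H(OX)\le\sum_{i=1}^nH((OX)_i)=n\,\mathrm{TU}(Q_n).
$$

The law of large numbers and A8 give $\mathrm{TU}(Q_n)\to k(\mathbb EV)^{\alpha/2}$. Therefore

$$
0\le\mathrm{EU}(Q)\le k\big[(\mathbb EV)^{\alpha/2}-\mathbb E(V^{\alpha/2})\big]. \tag{10}
$$

The bracket vanishes for $\alpha=0$. It is nonpositive for $\alpha\ge2$ by Jensen's inequality. In both cases $\mathrm{EU}(Q)=0$. ∎

*Proof of Proposition 5.2.* Take distinct univariate Gaussians $P_0,P_1$. Put $\Delta=P_1-P_0$ and $P_s=P_0+s\Delta$ for $s\in[0,1]$. Then $H(P_s\otimes P_t)$ is a polynomial in $(s,t)$ whose coefficient of $s^2t^2$ is $q(\Delta\otimes\Delta,\Delta\otimes\Delta)$. Under additivity, this polynomial equals $H(P_s)+H(P_t)$, so that coefficient vanishes.

Now let

$$
P'=\tfrac12(P_0\otimes P_0+P_1\otimes P_1),\qquad P''=\tfrac12(P_0\otimes P_1+P_1\otimes P_0).
$$

Then $P'-P''=\frac12\Delta\otimes\Delta\ne0$, but

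$$
\mathrm{EU}\big(\tfrac12\delta_{P'}+\tfrac12\delta_{P''}\big)=-\tfrac14\,q(P'-P'',P'-P'')=0.
$$

This violates A1. ∎

### A.5 Affine equivariance

*Proof of Proposition 5.3.* (a) The axioms and the transformation rule follow from Lemmas A.3 and A.4. In A5 we have $g=1$, with $c(a)=d\log a$ for TU and AU, and $c=0$ for EU.

If $X$ has finite covariance, Talagrand's inequality reads

$$
\mathbb E|X|^2+d-2W(X)\le-2h(X)+d\log(2\pi)+\mathbb E|X|^2.
$$

Thus $h(X)\le W(X)+\frac d2\log(2\pi/e)$. Apply this to $AX$, use $h(AX)=h(X)+\log|\det A|$, and minimize over $A$. This gives $h(X)\le H_0(X)$. For the upper bound, take $A=\Sigma^{-1/2}$. Centering and Cauchy–Schwarz give $W(AX)\le d$, which is the required estimate.

(b) The minimum is attained, because $W(AX)\ge c\|A\|$ and the set $\{|\det A|=1\}$ is closed. Properties (S1) and (S2) follow by choosing a minimizer, as in Lemma A.3. In the definition of $H_0$, write $A=aA'$ with $|\det A'|=1$ and minimize over $a>0$. This gives

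$$
H^{\rm aff}=(2\pi e)^{-1/2}\exp(H_0/d).
$$

Positivity, continuity and the transformation rule follow, and with them A4–A6. Lemma A.4 gives the remaining axioms.

(c) Under A0–A8, inequality (10) and A1 force $k>0$ and $0<\alpha<2$. By A7,

$$
H\big(\mathcal N(0,\operatorname{diag}(r^2,s^2))\big)=k(r^\alpha+s^\alpha).
$$

Doubling the first coordinate gives $k(2^\alpha r^\alpha+s^\alpha)$, which is not a function of $r^\alpha+s^\alpha$. ∎

### A.6 Moments and minimality

*Proof of Proposition 5.4.* By Appendix A.4, $H$ is homogeneous of some degree $\alpha>0$ on $\mathcal D_1$. By A0, it is nonnegative and concave. The uniform law on $[-1,1]$ is a mixture of two distinct laws in the domain, so A0 and A1 give it a value $k_0>0$.

Suppose that $P\in\mathcal D_1$ has an infinite first absolute moment. For large $n$, let $X_n$ have law $P$ conditioned on $[-n,n]$. Concavity and nonnegativity give $H(P)\ge P([-n,n])H(X_n)$.

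Let $m_n$ be a median of $X_n$, and put $D_n=\mathbb E|X_n-m_n|$. The medians stay bounded, so $D_n\to\infty$. The conditional expectation of $X_n$ given $\mathbf 1\{X_n>m_n\}$ takes the values $\mathbb EX_n\pm D_n$ with equal probabilities. In the convex order, it is below $X_n$ and above the uniform law between these two values. By A3, A4 and homogeneity, $H(X_n)\ge k_0D_n^\alpha\to\infty$. This contradicts $H(P)<\infty$. ∎

*Proof of Proposition 5.5.* For $W$, the triangle inequality follows by gluing $Z$ to $(X,Y)$ and splitting $\mathbb E\langle X+Y,Z\rangle$. The other assumptions follow from Lemma A.2 and Cauchy–Schwarz.

Now let $H$ satisfy the assumptions, and write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. In dimension $N$, subadditivity and Cauchy–Schwarz give

$$
H(X)\le C\sqrt N\,\|X\|_2. \tag{11}
$$

By homogeneity and the triangle inequality, $H$ is therefore convex and Lipschitz on $L^2$.

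Fix $P$ on $\mathbb R^d$ with optimal map $T$, and put $w=W(P)/d$. For $n\ge2$, let $N=nd$ and $Z=(Z_1,\dots,Z_n)\in\mathbb R^N$. Put $F(Z)=(T(Z_1),\dots,T(Z_n))$, which has law $P^{\otimes n}$. Average over the Haar probability measure on the orthogonal group:

$$
G(z)=\int O^\top F(Oz)\,dO.
$$

By A6 and A7, $H(O^\top F(OZ))=nH(P)$ for every $O$. Jensen's inequality in $L^2$ gives $H(G(Z))\le nH(P)$.

The field $G$ is defined on almost every sphere about the origin and commutes with orthogonal maps there. Hence $G(z)$ is parallel to $z$, and

$$
|G(z)-wz|=\Big|\int\big\langle F(Oz)-wOz,\ Oz/|z|\big\rangle\,dO\Big|.
$$

Squaring and applying Jensen's inequality yields

$$
\|G(Z)-wZ\|_2^2\le N\,\mathbb E\xi_n^2,\qquad \xi_n=\frac{\langle F(Z)-wZ,\,Z\rangle}{\sqrt N\,|Z|}.
$$

Since $\mathbb E\langle T(Z_1)-wZ_1,Z_1\rangle=0$, the strong law gives $\xi_n\to0$ almost surely. Moreover, $\xi_n^2\le|F(Z)-wZ|^2/N$. The right side is an average of i.i.d. integrable variables and is thus uniformly integrable. It follows that $\mathbb E\xi_n^2\to0$.

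Finally, the normalization, the triangle inequality and (11) give

$$
nW(P)=H(wZ)\le H(G(Z))+H(wZ-G(Z))\le nH(P)+Cnd\,(\mathbb E\xi_n^2)^{1/2}.
$$

Divide by $n$ and let $n\to\infty$. ∎
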